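# The Range of Validity of BIC under the Silverman $g$-prior with a Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jordan and Yeung showed that log Bayes factors under the Silverman $g$-prior are asymptotically equivalent to a corrected Bayesian information criterion (BIC) when the models have fixed size. We determine how many superfluous support vectors this equivalence tolerates. We assume a Gaussian kernel of fixed bandwidth, random inputs with a density bounded above and below on $[0,1]^p$, and $g\le1$ decreasing at most polynomially in $n$. For one prespecified model with $k\le n/2$ superfluous support vectors, the equivalence holds if and only if $k=o((\ln n/\ln\ln n)^p)$, and we find the limiting ratio exactly. For the average over all such models, which is what enters the posterior, it holds if and only if $k=o(\ln n/\ln\ln n)$, in every fixed dimension. We obtain this earlier breakdown from rare sets of nearly collinear support vectors. A matching lower bound shows that the construction is optimal up to constants in the critical window, where the surviving fraction of the BIC penalty decays with exponent $1/(2p-1)$.

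## 1 Introduction

Let $\{\mathbf x_i,y_i\}_{i=1}^n$ be training data with $\mathbf x_i\in\mathbb R^p$. Sparse kernel regression uses predictors of the form
$$u+\sum_{j\in\gamma}\beta_jK(\mathbf x,\mathbf x_j),$$
where $\gamma\subseteq\{1,\dots,n\}$ indexes the support vectors. Write $\mathbf K_\gamma$ for the corresponding columns of the kernel matrix and $\mathbf K_{\gamma\gamma}$ for the principal submatrix. Penalizing the norm of the reproducing kernel Hilbert space (RKHS) corresponds to a Gaussian prior on $\boldsymbol\beta_\gamma$ with precision proportional to $g\mathbf K_{\gamma\gamma}$. This prior originates in [10] and was named the *Silverman $g$-prior* in [13].

Building on [4], Zhang, Jordan and Yeung [13] proved that its Bayes factors are consistent and agree asymptotically with a corrected BIC. In particular, each superfluous support vector costs about $\frac12\ln(n/g)$ in log evidence. Their analysis compares two models of fixed size. The model space, however, grows with $n$, and the posterior probability of overfitting is a sum over many models.

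For linear models, it is known that BIC can be inaccurate in growing dimension [1] and that pairwise comparisons need not describe the posterior [6, 8]. For networks with a fixed smooth prior, BIC fails already at fixed width, because hidden units can vanish or coalesce [12]. The closest quantitative result for our problem concerns the information gain of the Gaussian kernel, whose maximal order is determined in [5]. The upper bound there implies that the BIC penalty must fail once the number of support vectors far exceeds $(\ln n/\ln\ln n)^p$. It says nothing about smaller sizes.

In this paper we show that this scale is the correct one for a single model, but that the summed evidence departs from BIC already at $\ln n/\ln\ln n$, whatever the dimension. Kernel functions centred in a thin tube span mostly functions of high degree along the tube. Such functions are tiny on the data, so the marginal likelihood hardly charges for them. This saving outweighs the rarity of such sets. That the degrees in a span of exponentials depend on the geometry of the centres is familiar from [3]. Our contribution is to weigh this effect against probability and to prove that no other geometry does better by more than a constant factor.

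## 2 Main Results

We use the model $\mathcal M_\gamma$ of [13]:
$$\mathbf y=u\mathbf 1_n+\mathbf K_\gamma\boldsymbol\beta_\gamma+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2\mathbf I_n),\qquad \boldsymbol\beta_\gamma\mid\sigma\sim N_{|\gamma|}\big(\mathbf 0,\sigma^2(g\mathbf K_{\gamma\gamma})^{-1}\big).$$
We allow both priors for $(u,\sigma^2)$ considered there. The conjugate prior is $u\mid\sigma\sim N(0,\sigma^2/\eta)$ with $\sigma^{-2}\sim Ga(a_\sigma/2,b_\sigma/2)$. The noninformative prior $1/\sigma^2$ corresponds in our formulas to $\eta=b_\sigma=0$ and $a_\sigma=-1$. We do not centre the kernel matrix.

The following conditions are assumed throughout.

- **(A)** $K(\mathbf x,\mathbf z)=\exp(-\omega|\mathbf x-\mathbf z|^2/2)$ on $\mathcal X=[0,1]^p$, with $p$ and $\omega>0$ fixed.
- **(B)** The inputs $\mathbf x_1,\dots,\mathbf x_s$ are fixed and distinct, where $s\ge0$. The others are i.i.d., with a density bounded away from $0$ and $\infty$ on $\mathcal X$.
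- **(C)** The data come from $\mathcal M_\nu$, $\nu=\{1,\dots,s\}$, with fixed $u$, $\boldsymbol\beta_\nu$ and $\sigma>0$.
- **(D)** All models use the same $g=g(n)$, and $n^{-\kappa}\le g\le1$ for a fixed $\kappa$.

Condition (D) includes the choice $g=1/n$ suggested in [13]. Put
$$N=n/g,\qquad L=\frac{\ln N}{\ln\ln N}.$$
Then $L\ln L\sim\ln N$, and $L$ has order $\ln n/\ln\ln n$.

For $1\le k=k(n)\le n/2$, let $\Gamma_k$ be the family of all $\gamma\supset\nu$ with $|\gamma|=s+k$. For $\gamma\in\Gamma_k$, let $\mathrm{BF}_{\gamma\nu}$ be the Bayes factor against the true model. The BIC difference is
$$S_{\gamma\nu}=\frac n2\ln\frac{\mathrm{RSS}_\nu}{\mathrm{RSS}_\gamma}-\frac k2\ln n,$$
where RSS is the least squares residual sum of squares. For a nonempty family $\Gamma\subseteq\Gamma_k$, define
$$\rho(\Gamma)=\frac{\ln\operatorname{avg}_{\gamma\in\Gamma}\mathrm{BF}_{\gamma\nu}}{\ln\operatorname{avg}_{\gamma\in\Gamma}e^{S_{\gamma\nu}}+\frac k2\ln g}.\tag{1}$$
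In the nested case, Theorems 2 and 4 of [13] assert that $\operatorname{plim}\rho(\{\gamma\})=1$ for fixed $\gamma$. By Lemma 1 below, the denominator of (1) is $-(1+o_P(1))\frac k2\ln N$. Thus $\rho$ is the fraction of the BIC penalty that the Bayes factor actually imposes.

### 2.1 A Single Model

**Theorem 1** *Let $\gamma=\gamma(n)\in\Gamma_k$ be a nonrandom index set, and suppose that $k/L^p\to\tau\in[0,\infty]$. Then*
$$\operatorname*{plim}_{n\to\infty}\rho(\{\gamma\})=\Psi_p(\tau):=\begin{cases}1-\dfrac p{p+1}(p!\,\tau)^{1/p},&\tau\le1/p!,\\[2mm] \dfrac1{(p+1)!\,\tau},&\tau\ge1/p!.\end{cases}$$
*In particular, $\operatorname{plim}\rho(\{\gamma\})=1$ if and only if $k=o(L^p)$.*

### 2.2 All Models of a Given Size

Suppose that the prior probability of $\gamma$ depends only on $|\gamma|$. The posterior odds of $\Gamma_k$ against $\nu$ are then the prior odds multiplied by $\operatorname{avg}_{\Gamma_k}\mathrm{BF}_{\gamma\nu}$. Our main result concerns this average.

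**Theorem 2** *Suppose that $k/L\to\tau\in[0,\infty]$. There are constants $0<c<C$, not depending on $\tau$, such that for $0<\tau<\infty$, with probability tending to one,*
$$(1+C\tau)^{-1/(2p-1)}\ \le\ \rho(\Gamma_k)\ \le\ (1+c\tau)^{-1/(2p-1)}.\tag{2}$$
*The probability limit of $\rho(\Gamma_k)$ is $1$ if $\tau=0$ and $0$ if $\tau=\infty$. For $p=1$ it is $\Psi_1(\tau)$ for every $\tau$. In particular, for every $p$, $\operatorname{plim}\rho(\Gamma_k)=1$ if and only if $k=o(L)$.*

Between the two thresholds, BIC is accurate for almost every model, but those models are negligible in the posterior.

**Corollary 1** *Let $p\ge2$, $k/L\to\infty$ and $k/L^p\to0$; for example, $k=\lceil\ln n\rceil$. Fix $0<\varepsilon<1$. The models with $\mathrm{BF}_{\gamma\nu}\le N^{-(1-\varepsilon)k/2}$ form a fraction $1-o_P(1)$ of $\Gamma_k$, yet contribute a fraction $o_P(1)$ of $\sum_{\Gamma_k}\mathrm{BF}_{\gamma\nu}$.*

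The first claim follows from Theorem 1, exchangeability of the random inputs and Markov's inequality. The second holds because Theorem 2 gives $\operatorname{avg}_{\Gamma_k}\mathrm{BF}_{\gamma\nu}=N^{o_P(k)}$.

## 3 Proofs

We begin with notation and eight lemmas. Throughout, $n$ is sufficiently large. Positive constants $c,C$ may change from line to line and do not depend on $n$, $k$ or $\tau$.

For a multi-index $\alpha\in\mathbb N_0^p$, put $|\alpha|=\sum_i\alpha_i$ and $\omega_\alpha=\omega^{|\alpha|}/\alpha!$. The functions $e_\alpha(\mathbf x)=\omega_\alpha^{1/2}\mathbf x^\alpha e^{-\omega|\mathbf x|^2/2}$ form an orthonormal basis of the RKHS [11], whose norm we denote by $\|\cdot\|$. Since $|\alpha|!\,p^{-|\alpha|}\le\alpha!\le|\alpha|!$, for $m\ge1$, $A\ge1$ and $\theta\in\{\frac12,1\}$ we have
$$\min_{|\alpha|\le m}\omega_\alpha\ge(Cm)^{-m},\qquad\sum_{|\alpha|\ge m}A^{|\alpha|}\omega_\alpha^\theta\le(C_A/m)^{\theta m}.\tag{3}$$
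Let $d_m\sim m^p/p!$ be the number of $\alpha$ with $|\alpha|<m$.

For a finite set $Z\subset\mathcal X$, let $V_Z=\operatorname{span}\{K(\cdot,\mathbf z):\mathbf z\in Z\}$. Its elements correspond to signed measures $\mu=\sum_j\mu_j\delta_{\mathbf z_j}$ on $Z$, with moments $M_\alpha=\int\mathbf z^\alpha d\mu$, through
$$f_\mu(\mathbf x)=e^{-\omega|\mathbf x|^2/2}\sum_\alpha\omega_\alpha M_\alpha\mathbf x^\alpha,\qquad\|f_\mu\|^2=\sum_\alpha\omega_\alpha M_\alpha^2.\tag{4}$$

Write $\|f\|_n^2=n^{-1}\sum_if(\mathbf x_i)^2$, $\bar f=n^{-1}\sum_if(\mathbf x_i)$ and $v_n(f)=\|f\|_n^2-\frac n{n+\eta}\bar f^2$. Then
$$\|f-\bar f\|_n^2\le v_n(f)\le\|f\|_\infty^2\le\|f\|^2,$$
where the supremum norm is over $\mathcal X$. Let $1\ge\lambda_1(Z)\ge\dots\ge\lambda_{|Z|}(Z)\ge0$ be the eigenvalues of $v_n$ relative to $\|\cdot\|^2$ on $V_Z$, and put
$$\Omega(Z)=\sum_j\ln(1+N\lambda_j(Z)).$$
If $\|f\|_n^2\ge\lambda\|f\|^2$ on a $d$-dimensional subspace of $V_Z$, then restricting to $\bar f=0$ shows that $\lambda_{d-1}(Z)\ge\lambda$.

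We identify index sets with their sets of inputs. By eigenvalue interlacing, adding a point increases $\Omega$ by an amount in $[0,\ln(1+N)]$. Hence, for $\gamma\in\Gamma_k$, the quantity $\Delta_\gamma=\Omega(\gamma)-\Omega(\nu)$ satisfies
$$0\le\Delta_\gamma\le k\ln(1+N),\qquad|\Delta_\gamma-\Omega(\gamma\setminus\nu)|\le s\ln(1+N).\tag{5}$$

**Lemma 1** *For nonrandom $\Gamma\subseteq\Gamma_k$, the denominator of (1) is $-\frac k2\ln N+O_P(k\ln\ln n)$, and*
$$\rho(\Gamma)=-\frac2{k\ln N}\ln\operatorname{avg}_{\gamma\in\Gamma}e^{-\Delta_\gamma/2}+o_P(1).$$

**Proof** Integrating out the parameters gives $\mathrm{BF}_{\gamma\nu}=e^{-\Delta_\gamma/2}(T_\nu/T_\gamma)^{(n+a_\sigma)/2}$, where
$$T_\gamma=b_\sigma+\min_{u,\boldsymbol\beta}\big\{|\mathbf y-u\mathbf 1_n-\mathbf K_\gamma\boldsymbol\beta|^2+\eta u^2+g\boldsymbol\beta'\mathbf K_{\gamma\gamma}\boldsymbol\beta\big\}.$$
Inserting the true parameters shows that $\mathrm{RSS}_\gamma\le T_\gamma\le T_\nu\le\mathrm{RSS}_\nu+O_P(1)$. Also $\operatorname{plim}\mathrm{RSS}_\nu/n=\sigma^2$. With $U_\gamma=\mathrm{RSS}_\gamma/\mathrm{RSS}_\nu$ and $n'=n+|a_\sigma|$, we obtain, uniformly in $\gamma$,
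$$1\le(T_\nu/T_\gamma)^{(n+a_\sigma)/2}\le O_P(1)\,U_\gamma^{-n'/2}.$$
By (5), it suffices to show that any average of the $U_\gamma^{-n'/2}$, with weights depending only on the inputs, is at most $(\ln n)^k$ with probability tending to one.

The matrix $[\mathbf 1_n,\mathbf K_\gamma]$ has full column rank almost surely. Otherwise the kernel interpolant of $1$ on $\gamma$, a nonconstant analytic function, would equal $1$ at a further independent input. Given the inputs, $U_\gamma$ is therefore $\mathrm{Beta}(\frac{n-1-s-k}2,\frac k2)$. The normalizing factor of this density is at most $(Cn/k)^{k/2}$.

Let $t=B\frac kn\ln\frac{en}k\le B$. For a large constant $B$,
$$\Pr\Big(\min_{\Gamma_k}U_\gamma\le e^{-t}\Big)\le2(en/k)^k(Cn/k)^{k/2}e^{-tn/6}\to0.$$
Moreover,
$$\mathrm E\big[U_\gamma^{-n'/2};\,U_\gamma>e^{-t}\big]\le2(Cn/k)^{k/2}e^{B(k+s+3+|a_\sigma|)/2}\,t^{k/2}\le(C\ln n)^{k/2}.$$
Markov's inequality, applied conditionally on the inputs, finishes the proof. ∎

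For a polynomial $P$, let $|P|_2$ be the Euclidean norm of its coefficients.

**Lemma 2** *(i) If $P$ has at most $p$ variables, degree at most $m\ge1$ and $|P|_2=1$, then $\{|P|\le\delta^m\}$ has Lebesgue measure at most $C\delta$ in the unit cube.*

*(ii) There is an event $\mathcal E$, of probability tending to one, on which $\|P\|_n\ge C^{-m}|P|_2$ whenever $\deg P\le m$ and $1\le m\le(\ln n)^2$.*

*(iii) Let $W$ be a monic univariate polynomial with all roots in $[0,1]$. In the division of $t^a$ by $W$, the quotient is bounded by $2^a$ on $[0,1]$, and the absolute values of the coefficients of the remainder sum to at most $3^a$.*

**Proof** Bernstein's growth bound in each variable gives $|P|\le C^m\|P\|_\infty$ on the complex unit torus. By Parseval's identity, $\|P\|_\infty\ge C^{-m}|P|_2$. The Remez inequality of [2] states that $\|P\|_\infty\le(4p/\mathrm{vol}\,E)^m\sup_E|P|$ for every subset $E$ of the cube with positive measure. This proves (i).

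Markov's polynomial inequality gives $\|\partial_iP\|_\infty\le2m^2\|P\|_\infty$. Thus $|P|\ge\|P\|_\infty/2$ on some cell of the grid with mesh $1/(4pm^2)$. By Chernoff's bound, with probability tending to one, every such cell contains at least $cnm^{-2p}$ inputs, for all $m\le(\ln n)^2$. This proves (ii).

For (iii), expand $t^a$ by Newton's interpolation formula at the roots of $W$. Its divided differences of order $l$ on $[0,1]$ are at most $\binom al$, and the quotient is one of them. The $l$th Newton polynomial has absolute coefficient sum at most $2^l$, and $\sum_l\binom al2^l=3^a$. ∎

**Lemma 3** *Let $2\le m\le\ln n$ and $F=\sum_\alpha\xi_\alpha e_\alpha$ with all $|\xi_\alpha|\le2$. If $|\xi_\alpha|\ge m^{-m}$ for some $|\alpha|\le m$, then $\|F\|_n^2\ge m^{-Cm}$ on $\mathcal E$.*

**Proof** Truncate the series at degree $Bm$. By (3) and Lemma 2(ii), the truncation has empirical norm at least $C^{-Bm}m^{-3m/2}$. The rest has supremum norm at most $(C/(Bm))^{Bm/2}$. Here $C$ does not depend on $B$, so for a large constant $B$ the second quantity is at most half the first. ∎

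**Lemma 4** *(i) For every $Z$ and $m\ge1$, at most $d_m$ of the $\lambda_j(Z)$ exceed $(C/m)^m$.*

*(ii) On $\mathcal E$, every $Z$ with $1\le|Z|=q\le c\ln n$ satisfies $\lambda_q(Z)\ge(2q)^{-Cq}$.*

**Proof** If $M_\alpha=0$ for $|\alpha|<m$, then (3), (4) and the Cauchy–Schwarz inequality give $\|f_\mu\|_\infty^2\le(C/m)^m\|f_\mu\|^2$. This proves (i).

For (ii), let $f=f_\mu=\sum\xi_\alpha e_\alpha$ have norm one. In each coordinate, divide by the monic polynomial of degree $q$ whose roots are the corresponding coordinates of the points of $Z$. Lemma 2(iii) and (3) give $|M_\alpha|\le3^{|\alpha|}(Cq)^{pq/2}$. For $m=Bq$, with $B$ a large constant, it follows that $\sum_{|\alpha|\ge m}\xi_\alpha^2\le4^{-m}$.

The constant function has the pointwise expansion $1=\sum\zeta_\alpha e_\alpha$, where $\zeta_{2\alpha}^2=\prod_i\binom{2\alpha_i}{\alpha_i}4^{-\alpha_i}\le1$ and all other coefficients vanish. So the coefficients $\xi_\alpha-\bar f\zeta_\alpha$ of $f-\bar f$ are bounded by $2$. There are two cases.

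(a) If $|\bar f|\le m^{-p}/4$, choose $|\alpha|<m$ with $|\xi_\alpha|\ge m^{-p}/2$. Then $|\xi_\alpha-\bar f\zeta_\alpha|\ge m^{-p}/4$.

(b) Otherwise take $\alpha=(2m,0,\dots,0)$. Then $|\xi_\alpha-\bar f\zeta_\alpha|\ge\frac14m^{-p}(2m+1)^{-1/2}-2^{-m}$.

For large $B$, Lemma 3 applies to $f-\bar f$ in both cases, with $2m$ in place of $m$. ∎

Lemma 4(ii) and (5) show that if $k/L\to\tau<\infty$, then on $\mathcal E$, uniformly over $\gamma\in\Gamma_k$,
$$1-C\tau-o(1)\le\frac{\Delta_\gamma}{k\ln N}\le1+o(1).\tag{6}$$

The next lemma is a probabilistic form of the classical maximal-volume argument for Fekete points.

**Lemma 5** *Let $\phi_1,\dots,\phi_k$ be independent random vectors in a Hilbert space, and let $\theta_j>0$, $d\le k$ and $\varepsilon\le1$. Suppose that, whenever $|I|<d$ and $j\notin I$,*
$$\Pr\big(\operatorname{dist}(\phi_j,\operatorname{span}\{\phi_i\}_{i\in I})\le\theta_j\ \big|\ (\phi_i)_{i\in I}\big)\le\varepsilon.$$
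*Then, except with probability $2^k\varepsilon^{k-d}$, there is a set $I$ with $|I|\ge d$ such that $\theta_j|\mu_j|\le\|\sum_{i\in I}\mu_i\phi_i\|$ for all $j\in I$ and all real coefficients $\mu_i$.*

**Proof** Choose $I$ to maximize the Gram determinant of $(\phi_i)_{i\in I}$ divided by $\prod_{i\in I}\theta_i^2$, the empty set having value one. Deleting an index cannot increase this ratio, which gives the stated inequality. Adding an index cannot increase it either, so every $\phi_j$ with $j\notin I$ lies within $\theta_j$ of the span. For a fixed $I$ with $|I|<d$, that event has probability at most $\varepsilon^{k-d}$. Now sum over $I$. ∎

We next give the construction.

**Lemma 6** *Let $p\ge2$ and $k/L\to\tau\in(0,\infty]$. Fix $0<h<\tau$ and $0<b\le\min(1,h)$, and put*
$$J=\lceil hL\rceil,\qquad Q=\lceil(k/J)^{1/(p-1)}\rceil,\qquad\delta=L^{-J/Q}.$$
*Assume $k\le J^p$. Let $Z$ consist of $k$ independent inputs conditioned to lie in the tube $[0,1]\times[0,\delta]^{p-1}$. With probability at least $1-C/k$, whatever the other inputs,*
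$$\Omega(Z)\le\big(1-b+C_1b^2/h+o(1)\big)k\ln N,$$
*where $C_1\ge1$ depends only on $p$.*

**Proof** Note that $Q\le J$ and $k\le JQ^{p-1}\le2^{p-1}k$. Rescale the tube to the unit cube. For each $j$, there is a polynomial $P_j$ with $|P_j|_2=1$ that vanishes at the other $k-1$ rescaled points and has degree less than $J$ in the first variable and less than $Q$ in each of the others. Choose it as a function of those $k-1$ points. By Lemma 2(i) and a union bound, with probability at least $1-C/k$ every $P_j$ has modulus at least $k^{-2pJ}$ at the $j$th point.

In the original coordinates, $P_j$ has coefficient norm at most $\delta^{-pQ}=L^{pJ}$. Integrating it against a measure $\mu$ on $Z$ and using (3) and (4) gives
$$|\mu_j|\le k^{2pJ}L^{pJ}(CJ)^{pJ/2}\|f_\mu\|.$$
Since $k\le J^p$ and $\ln J\sim\ln L$, we get $\sum_j|\mu_j|\le L^{BJ}\|f_\mu\|$ for an integer $B=B(p)$.

Let $\|f_\mu\|=1$ and $Q'=(B+1)Q$. If $\alpha_i\ge Q'$ for some $i\ge2$, the thinness of the tube gives $|M_\alpha|\le L^{BJ}\delta^{Q'}=L^{-J}$. Put $\ell=\lceil bL\rceil$ and impose the linear conditions
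$$M_\alpha=0\quad\text{for }\alpha_1<\ell\text{ and }\alpha_2,\dots,\alpha_p<Q'.$$
There are $\ell Q'^{\,p-1}\le C_1bk/h$ of them. Under these conditions, (3) and (4) give
$$\|f_\mu\|_\infty\le(C/\ell)^{\ell/2}+CL^{-J}\le N^{-b/2+o(1)}.$$
So all but $C_1bk/h$ eigenvalues contribute at most $(1-b+o(1))\ln N$ each to $\Omega(Z)$. The others contribute at most $\ln(1+N)$ each. ∎

The last two lemmas show that tubes cannot be substantially improved on. In both, we assume
$$p\ge2,\qquad k/L\to\tau\in(0,\infty),\qquad h=\max(1,\tau)^{1/(2p-1)}.$$
For $\mathbf r\in\mathcal R=[L^{1/4},L^{1/3}]^p$, put $\|\mu\|_{\mathbf r}^2=\sum_\alpha\mathbf r^{-2\alpha}M_\alpha^2$. Write $|\alpha|_\infty=\max_i\alpha_i$. Lemma 7 says that, outside a very rare event, a large part of $V_Z$ involves essentially only degrees $O(hL)$.

**Lemma 7** *Let $Z$ consist of $k$ independent inputs. Except with probability $N^{-k/(5ph)}$, there is $Z'\subseteq Z$ with $|Z'|\ge k/3$ such that, for all $\mu$ on $Z'$ and all $\mathbf r\in\mathcal R$,*
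$$\mathbf r^{-\alpha}|M_\alpha|\le2^{-|\alpha|_\infty}\|\mu\|_{\mathbf r}\qquad\text{whenever }|\alpha|_\infty\ge C_2hL.\tag{7}$$
*Here $C_2$ depends only on $p$.*

**Proof** Put $Q=\lceil h^2\rceil$, $D=Q^{p-1}$, $\delta=N^{-1/h}$ and $R=L^{1/3}$. Then $k/D\le2hL$. Let $\|\cdot\|_R$ be the norm with all radii equal to $R$; it is the smallest of the norms $\|\cdot\|_{\mathbf r}$. We treat the first coordinate and write $\mathbf z_j=(t_j,\mathbf w_j)$.

*Step 1: separation.* Discard $\mathbf z_j$ if $t_j$ is within $\delta$ of some $t_i$ with $i<j$. Except with probability $2^k(Ck\delta)^{k/(4p)}$, at most $k/(4p)$ points are discarded. Condition on all the $t_j$, and from now on consider only retained points. The $\mathbf w_j$ are independent and have bounded conditional densities. Define
$$G_j=\prod_{i\ne j}|t_i-t_j|^{1/D},\qquad\theta_j=\delta^{pQ+1}(2R)^{-k/D}G_j.$$

*Step 2: polynomials vanishing on a given subset.* We use a polynomial version of the matrix Blaschke products of Potapov [9]. Let $\psi(\mathbf w)\in\mathbb R^D$ list the monomials of degree less than $Q$ in each variable. Fix an index set $I$. Start from $\Theta(t)=\mathbf I_D$ and, for each $i\in I$ in turn, multiply $\Theta(t)$ on the right by
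$$\mathbf I_D-\mathbf P_i+\frac{t-t_i}{2R}\mathbf P_i,$$
where $\mathbf P_i$ is a rank-one orthogonal projection fixing the current vector $\Theta(t_i)'\psi(\mathbf w_i)$. The final matrix satisfies
$$\psi(\mathbf w_i)'\Theta(t_i)=\mathbf 0\ \ (i\in I),\qquad\|\Theta(t)\|_{\rm op}\le1\ \ (t\in\mathbb C,\ |t|\le R),\qquad\det\Theta(t)=\prod_{i\in I}\frac{t-t_i}{2R}.$$

Let $j\notin I$. The determinant shows that there is a unit vector $\mathbf e$, not depending on $\mathbf w_j$, with $|\Theta(t_j)\mathbf e|\ge(2R)^{-k/D}G_j$. The polynomial $F(t,\mathbf w)=\psi(\mathbf w)'\Theta(t)\mathbf e$ vanishes at the points indexed by $I$. On the complex torus of radius $R$ it is bounded by $D^{1/2}R^{pQ}\le1/\delta$. Parseval's identity and the Cauchy–Schwarz inequality give $|\int F\,d\mu|\le\|\mu\|_R/\delta$ for every $\mu$.

Hence the point mass at $\mathbf z_j$ has $\|\cdot\|_R$-distance at least $\delta|F(\mathbf z_j)|$ from the span of the point masses indexed by $I$. By Lemma 2(i), applied to $F(t_j,\cdot)$, this distance is at most $\theta_j$ with conditional probability at most $C\delta$.

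Now apply Lemma 5. Except with probability $2^k(C\delta)^{k/(4p)}$, removing at most $\lceil k/(4p)\rceil$ further points leaves a set $Z_1$ such that
$$\theta_j|\mu_j|\le\|\mu\|_R\qquad\text{for every $\mu$ on $Z_1$ and every $j$.}\tag{8}$$

*Step 3: cancelling the factors $G_j$.* These factors can be very small if the $t_j$ cluster. Sort the points retained in Step 1 by their first coordinate. Let $W$ be the monic polynomial whose roots are the $t_i$ of ranks $D,2D,\dots$, so that $\deg W\le k/D$.

Suppose that $t_j$ is not a root. To each root attach the block of $D$ consecutive points that starts at the root and runs away from $t_j$; the last block may be incomplete. Each point of a block is at least as far from $t_j$ as its root, and all distances are at most one. The blocks are disjoint and omit fewer than $D$ of the other points, each at distance at least $\delta$ from $t_j$. Therefore $|W(t_j)|\le G_j/\delta$. This also holds when $t_j$ is a root. By (8),
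$$\sum_j|\mu_jW(t_j)|\le k\,\delta^{-pQ-2}(2R)^{k/D}\|\mu\|_R\le N^{Ch}\|\mu\|_{\mathbf r}.$$

Dividing $t^{\alpha_1}$ by $W$ and using Lemma 2(iii), we obtain
$$\mathbf r^{-\alpha}|M_\alpha|\le(3/r_1)^{\alpha_1}\big(N^{Ch}+r_1^{k/D}\big)\|\mu\|_{\mathbf r}.$$
Since $r_1\ge L^{1/4}$ and $r_1^{k/D}\le N^h$, the right side is at most $2^{-\alpha_1}\|\mu\|_{\mathbf r}$ once $\alpha_1\ge C_2hL$.

Repeat the argument for each coordinate and let $Z'=Z_1\cap\dots\cap Z_p$. Then $|Z'|\ge k/2-p\ge k/3$. The total failure probability is at most $2p\,2^k(Ck\delta)^{k/(4p)}\le N^{-k/(5ph)}$. ∎

It remains to show that a fraction of order $1/h$ of $V_{Z'}$ has degree low enough to be charged. Comparing the volumes of boxes of multi-indices would give only $h^{-p}$. The improvement is an analytic counterpart of a consequence of Macaulay's theorem [7]: a Hilbert function cannot increase once its value is at most the degree.

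**Lemma 8** *On $\mathcal E$, every set $Z'$ with $k/3\le|Z'|\le k$ that satisfies (7) has $\Omega(Z')\ge(c/h)\,k\ln N$.*

**Proof** Let $\Pi=\Pi(\mathbf r)$ be the orthogonal projection of $\ell^2(\mathbb N_0^p)$ onto the space of sequences $(\mathbf r^{-\alpha}M_\alpha)_\alpha$ arising from measures on $Z'$. Put
$$\pi_\alpha=\Pi_{\alpha\alpha}=\sup_\mu\frac{\mathbf r^{-2\alpha}M_\alpha^2}{\|\mu\|_{\mathbf r}^2}.$$
We regard $\pi$ as a measure on multi-indices, of total mass $|Z'|$. Multiplying $\mu$ by $z_i/r_i$ shifts its sequence backward and does not increase its norm. Hence $\pi_\alpha$ is nonincreasing in each coordinate. By (7), $\pi_\alpha\le4^{-|\alpha|_\infty}$ when $|\alpha|_\infty\ge C_2hL$.

*Step 1: choice of $\mathbf r$.* Write $r_i^2=e^{a_i}$ and $\mathbf m_\alpha=(\mathbf z^\alpha)_{\mathbf z\in Z'}$, and let
$$\Phi(\mathbf a)=\ln\det\sum_\alpha e^{-\mathbf a\cdot\alpha}\mathbf m_\alpha\mathbf m_\alpha'.$$
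Differentiation gives
$$-\partial_i\Phi=\sum_\alpha\alpha_i\pi_\alpha,\qquad\partial_i^2\Phi=\frac12\sum_{\alpha,\alpha'}(\alpha_i-\alpha_i')^2\Pi_{\alpha\alpha'}^2.$$
The first expression lies in $[0,ChLk]$, and $\mathbf a$ ranges over a cube of side $\frac16\ln L$. The average of $\sum_i\partial_i^2\Phi$ over this cube is therefore at most $ChLk/\ln L$. We may thus fix $\mathbf r\in\mathcal R$ such that
$$\sum_{\alpha,\alpha'}|\alpha-\alpha'|_2^2\,\Pi_{\alpha\alpha'}^2=o(L^2).\tag{9}$$

*Step 2: little mass has two large coordinates.* Let $\ell=\lceil c_1L\rceil$, where $c_1$ is a small constant fixed in Step 3, and let $w=\ell/(9\sqrt k)$. Then $w$ has order $\sqrt L$. By monotonicity, the mass of $\{\alpha':\alpha_1'=i,\ \alpha_2'=j\}$ is at most $k/((i+1)(j+1))$. If $\alpha_1,\alpha_2\ge\ell$, the ball of radius $w$ around $\alpha$ consequently has mass at most $(2w+1)^2\,4k/\ell^2\le\frac12$.

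Since $\Pi_{\alpha\alpha'}^2\le\pi_\alpha\pi_{\alpha'}$, every such $\alpha$ satisfies
$$\pi_\alpha=\sum_{\alpha'}\Pi_{\alpha\alpha'}^2\le\frac{\pi_\alpha}2+w^{-2}\sum_{\alpha'}|\alpha-\alpha'|_2^2\,\Pi_{\alpha\alpha'}^2.$$
The same holds for any pair of coordinates. By (9), the multi-indices with two coordinates at least $\ell$ have total mass $o(L)=o(k)$.

*Step 3: counting eigenvalues.* All but $o(k)$ of the mass now lies in $p$ boxes, each with one side $C_2hL$ and the other sides $\ell$. By monotonicity, each box has at most $\lceil C_2hL/\ell\rceil$ times the mass of $[0,\ell)^p$. So this cube has mass at least $ck/h$.

This mass is the trace of the quadratic form $\sum_{|\alpha|_\infty<\ell}\mathbf r^{-2\alpha}M_\alpha^2$ relative to $\|\mu\|_{\mathbf r}^2$. The form has at most $k$ eigenvalues, all in $[0,1]$, so at least $ck/h-1$ of them exceed $1/k$. For each $\mu$ in the span of the corresponding eigenvectors, some $|\alpha|\le m:=p\ell$ satisfies $M_\alpha^2\ge\|\mu\|_{\mathbf r}^2/(k\ell^p)$.

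Also $\|f_\mu\|^2\le e^{\omega pL^{2/3}}\|\mu\|_{\mathbf r}^2$, because $\omega_\alpha\mathbf r^{2\alpha}\le e^{\omega|\mathbf r|^2}$. By (3), the coefficient of $e_\alpha$ in $f_\mu/\|f_\mu\|$ has modulus at least $m^{-m}$. Lemma 3 gives
$$\|f_\mu\|_n^2\ge m^{-Cm}\|f_\mu\|^2\ge N^{-1/2}\|f_\mu\|^2,$$
provided that $c_1$ is small in terms of $p$ and the constant of that lemma. Hence at least $ck/h-2$ of the $\lambda_j(Z')$ are at least $N^{-1/2}$. Each contributes at least $\frac12\ln N$ to $\Omega(Z')$. ∎

### 3.1 Proof of Theorem 1

By passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$. The bounded case follows from (6) and Lemma 1. So let $k\to\infty$ and $Z=\gamma\setminus\nu$. We claim that, for each $v\in(0,1)$,
$$\operatorname*{plim}_{n\to\infty}\frac{-\ln\lambda_{\lceil vk\rceil}(Z)}{\ln N}=(p!\,\tau v)^{1/p}.\tag{10}$$
Put $j_v=\lfloor(p!\,vk)^{1/p}\rfloor$. Then $d_{j_v}\sim vk$, and $j_v\ln j_v/\ln N$ tends to the right side of (10). Lemma 4(i), with $m=j_{v'}$ and $v'\uparrow v$, gives the lower bound in (10). This settles $\tau=\infty$.

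Let $\tau<\infty$. Fix $v<v'<v''<1$, and put $j=j_{v'}$ and $m=j_{v''}$; both are $O(L)$. Apply Lemma 5 to the vectors $(\mathbf z^\alpha)_{|\alpha|<m}$, $\mathbf z\in Z$, with $d=d_m$ and all thresholds equal to $\delta^m$. Fewer than $d_m$ such vectors have a common unit normal, so Lemma 2(i) verifies the hypothesis with $\varepsilon=C\delta$. For a small fixed $\delta$, the failure probability tends to zero.

The selected vectors form a basis of $\mathbb R^{d_m}$, in which each coordinate vector has coefficients bounded by $\delta^{-m}$. Hence, for a constant $A=A(v'')$ and each $|\alpha'|<m$, there is a measure $\mu^{\alpha'}$ on $Z$ with
$$M_\alpha(\mu^{\alpha'})=1_{\{\alpha=\alpha'\}}\quad(|\alpha|<m),\qquad|M_\alpha(\mu^{\alpha'})|\le A^{|\alpha|}\quad(|\alpha|\ge m).\tag{11}$$

To $F=\sum_{|\alpha|<j}\xi_\alpha e_\alpha$ associate $f=f_\mu\in V_Z$, where $\mu=\sum_\alpha\xi_\alpha\omega_\alpha^{-1/2}\mu^\alpha$. This map is linear. If $\|F\|=1$, then (3), (4) and Lemma 2(ii) give, on $\mathcal E$,
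$$\|f-F\|^2\le C_A^mj^jm^{-m},\qquad\|f-F\|_\infty\le C_A^mj^{j/2}m^{-m},\qquad\|F\|_n\ge(Cj)^{-j/2}.$$
Because $j/m$ tends to a limit below one, $B^mj^jm^{-m}\to0$ for every constant $B$. Thus $\|f\|_n^2\ge(Cj)^{-j}\|f\|^2$ on a $d_j$-dimensional subspace of $V_Z$. Since $d_j-1\ge\lceil vk\rceil$, letting $v'\downarrow v$ completes the proof of (10).

The eigenvalues are ordered and at most one, so (10) implies
$$\operatorname*{plim}_{n\to\infty}\frac{\Omega(Z)}{k\ln N}=\int_0^1\big(1-(p!\,\tau v)^{1/p}\big)_+dv=\Psi_p(\tau).$$
The theorem follows from (5) and Lemma 1. For the "only if" statement, take a subsequence along which $k/L^p$ has a limit in $(0,\infty]$.

### 3.2 Proof of Theorem 2

The case $\tau=0$ follows from (6) and Lemma 1. Let $\tau>0$. Then $k\to\infty$, and by (5) we may replace $\Delta_\gamma$ by $\Omega(\gamma\setminus\nu)$ in Lemma 1.

**(a) The case $p=1$.** Any $m$ distinct points carry measures with the prescribed moments in (11), and Lemma 2(iii) gives the bound in (11) with $A=3$. The argument of Section 3.1 therefore holds on $\mathcal E$ uniformly over all $k$-point sets. Hence $\operatorname{plim}\rho(\Gamma_k)=\Psi_1(\tau)$, which also gives (2).

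**(b) The upper bound for $p\ge2$.** Take $h,b,J,Q,\delta$ as in Lemma 6, with $k\le J^p$. Put $\chi=h(h/\tau)^{1/(p-1)}$, which is zero if $\tau=\infty$. Then $\delta\ge N^{-\chi-o(1)}$. Assume that $\chi\le1/(3p(1+\kappa))$, so that $\delta^{p-1}\ge n^{-1/2}$.

With probability tending to one, the tube contains at least $cn\delta^{p-1}\ge2k$ of the random inputs. The models whose superfluous support vectors all lie in the tube then form a fraction at least $(c\delta^{p-1})^k$ of $\Gamma_k$. Condition on which inputs lie in the tube. By Lemma 6 and Markov's inequality, at least half of these models satisfy the bound of that lemma, with probability tending to one. Keeping only those models in Lemma 1 gives
$$\rho(\Gamma_k)\le1-b+\frac{C_1b^2}h+2(p-1)\chi+o_P(1).\tag{12}$$

We use (12) in three ranges, with $\tau_0$ a large constant.

- For $\tau_0\le\tau<\infty$, take $b=1$ and $h=\tau^{1/(2p-1)}$. Then $\chi=1/h$, and (12) gives $\rho(\Gamma_k)\le C\tau^{-1/(2p-1)}+o_P(1)$.
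- For $0<\tau<\tau_0$, take $h=c_2\tau$ and $b=h/(2C_1)$. Then $\chi=c_2^{1/(p-1)}h$. For a small constant $c_2$, all requirements on $h$, $b$ and $\chi$ hold, and (12) gives $\rho(\Gamma_k)\le1-c_2\tau/(8C_1)+o_P(1)$.
- For $\tau=\infty$, take $b=1$ and any fixed $h\ge1$. Where $k\le J^p$, (12) gives $\rho(\Gamma_k)\le C_1/h+o_P(1)$. Where $k>J^p$, Lemma 4(i) with $m=\lceil L\rceil$ gives $\Omega(Z)\le(h^{-p}+o(1))k\ln N$ for every $k$-point set $Z$.

The first two ranges give the upper bound in (2) for small enough $c$. In the third, letting $h\to\infty$ gives $\operatorname{plim}\rho(\Gamma_k)=0$, since $\Delta_\gamma\ge0$.

**(c) The lower bound for $p\ge2$.** Let $0<\tau<\infty$ and $h=\max(1,\tau)^{1/(2p-1)}$. Call $\gamma$ exceptional if the conclusion of Lemma 7 fails for $\gamma\setminus\nu$. By Markov's inequality, with probability tending to one the exceptional models form a fraction at most $N^{-k/(6ph)}$ of $\Gamma_k$. On $\mathcal E$, Lemma 8 applies to all other models. Since $\Omega$ is nonnegative and increases with the set,
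$$\operatorname{avg}_{\Gamma_k}e^{-\Omega(\gamma\setminus\nu)/2}\le N^{-k/(6ph)}+N^{-ck/(2h)}.$$
Together with (6) and Lemma 1, this yields
$$\rho(\Gamma_k)\ge\max\big\{1-C\tau,\ c(1+\tau)^{-1/(2p-1)}\big\}-o_P(1).$$
Using the first term for small $\tau$ and the second otherwise gives the lower bound in (2), with a larger $C$. The "only if" statement again follows by passing to a subsequence.

## 4 Conclusions

For the Gaussian kernel under (A)–(D), we have found exactly how far the fixed-size assumption in the nested BIC relation of [13] can be relaxed. A prespecified model may have $o(L^p)$ superfluous support vectors, but the evidence summed over models tolerates only $o(L)$. When $k\sim\tau L$, the surviving fraction of the penalty has order $(1+\tau)^{-1/(2p-1)}$, and sets of support vectors in a thin tube attain this order.

For $p\ge2$ and $0<\tau<\infty$, we have not determined an exact limit of $\rho(\Gamma_k)$. Nor do we claim that the posterior concentrates on tubes, since other shapes may attain the same order. These questions, and the corresponding ones for other kernels, are not addressed here.
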